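# Iterative Learning MPC on a Random Planar Lattice: Pinning, and Sharp Thresholds for Exponential Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learning model predictive control (MPC) is expected to discover better routes because its predictions may leave the certified region. We determine when it does so in an undiscounted task of $T$ steps on a planar lattice with independent random stage costs. A scheme has three resources: its horizon $N$, the radius $r$ by which its terminal set may extend beyond the data, and the tolerance $\delta$ by which its certified cost may exceed the best cost so far. For costs given by exponential rewards, and certificates that satisfy the Bellman inequality, we prove that the threshold is $\max\{N,r^{3/2},\delta^3\}\approx T^{3/4}$, up to logarithmic factors and with high probability. Below it, any fixed smooth curved route of slope at most $1/2$ is close to an initial trajectory from which every scheme keeps an optimality gap of order $T$. Above it, with $r\ge2$, explicit schemes reach a gap $o(T)$ from every initial trajectory of moderate slope. For general costs in $[0,1]$ with bounded densities, we prove that schemes with $r=0$ and $N\le T^{1/4-\varepsilon}$ stay within $o(T)$ of their initial trajectory, whatever their terminal cost.

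## I. Introduction

Iterative learning MPC repeats a task and builds its terminal components from earlier executions. The scheme of [1] uses the visited states as the terminal set. Hashimoto, Hashimoto, Kishida and Takai [2] replace these states by a neural certificate trained on an alpha shape around them. They bound the increase of the cost between iterations by the training error. They also argue that the scheme explores, since only the terminal state must be certified.

This leaves open whether the exploration ever finds a globally good route, and what the horizon, the extrapolation and the training error each contribute. We answer these questions for a vehicle crossing a random cost field.

**Related works on iterative learning MPC:** Optimality of the limit is proved in [3] for constrained linear quadratic problems under a constraint qualification. For tasks with several routes, [4] counters the preference for well-explored routes with mode-specific terminal components and a bandit rule. We are not aware of a previous sharp condition for global near-optimality of these schemes on a nonconvex task. Percolation models like ours were used for motion planning in [5].

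**Related works on paths in random media:** Physicists predict that an elastic line under a small force $F$ advances by rearrangements of length $F^{-3/4}$, width $F^{-1/2}$ and energy $F^{-1/4}$ [6], [7]. Our thresholds are these exponents, with the curvature $1/T$ of the route as the force. The no-passing principle that we use is due to Middleton [8], and the bisection in Lemma 4 follows an idea of [9]. Pinning is proved for a parabolic equation in [10] by patching local barriers. Our probabilistic tools come from last-passage percolation [11]–[15].

**Contributions:** First, we show that independent noise in the stage cost stops exploration, even if the terminal cost is the exact value function (Theorem 1). This needs only bounded costs, bounded densities, radius zero and a horizon below $T^{1/4-\varepsilon}$.

Second, for exponential costs we find the sharp size of each resource, up to logarithms (Theorems 2 and 3).

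| Resource | Threshold | Scheme that succeeds above it |
|---|---|---|
| Horizon $N$ | $T^{3/4}$ | any exact certificates |
| Radius $r$ | $T^{1/2}$ | tight certificates, any $N$ |
| Tolerance $\delta$ | $T^{1/4}$ | $N=1$, $r=2$, regular initial trajectory |

Any one resource suffices. If all three are too small, every choice of certificates fails from some initial trajectory, even with full knowledge of the field and unlimited computation.

## II. Preliminaries

### A. System Description

The state is $x=(t,y)\in\mathbb Z^2$ with $t+y$ even, and the dynamics are
$$f((t,y),u)=(t+1,y+u),\qquad u\in\{-1,1\}.$$
A *path* on $[a,b]$ is a sequence of heights $y_a,\dots,y_b$ generated by $f$. Its duration is $b-a$, its slope is $(y_b-y_a)/(b-a)$, and its chord is the segment joining its endpoints. Its cost is
$$J(y)=\sum_{t=a}^{b-1}\ell(t,y_t).$$
Distances between paths and lines are vertical.

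Let $D(x,x')$ be the least cost of a path from $x$ to $x'$. The *excess* of such a path is its cost minus $D(x,x')$, and a *geodesic* is a path of excess zero. A subpath has no larger excess than the whole path. By parity, two paths can change order only by meeting.

**Assumption 1.** The stage costs $\ell(x)$ are independent and have densities.

This assumption holds throughout. Almost surely, distinct paths with the same endpoints then have distinct costs. The field is drawn once and is the same in all iterations.

### B. Goal of this paper

Let $T$ be even. A *trajectory* is a path from $x_s=(0,0)$ to $x_F=(T,0)$, and $J^*=D(x_s,x_F)$. Starting from a trajectory $y^0$, a scheme produces trajectories $y^j$ with costs $J^j$. We ask when $J^j-J^*$ becomes $o(T)$.

We write $\lambda=\ln T$ and $m_0=\lceil T^{1/4}\rceil$. A path is *$\sigma$-regular* if every subpath of duration at least $m_0$ has slope in $[-\sigma,\sigma]$. *Regular* means $2/3$-regular. All estimates are for sufficiently large $T$, and "with high probability" means with probability at least $1-1/T$.

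**Remark 1.** Adding a constant to $\ell$ changes neither the geodesics nor the gap $J^j-J^*$, so the sign of $\ell$ is immaterial. Unlike [2], we use no discount, and clutter enters through the cost rather than through hard obstacles.

## III. Control Schemes

### A. MPC Formulation

After iteration $j$, the scheme chooses a terminal function $V^j$ with values in $\mathbb R\cup\{\infty\}$. At time $T$ it is zero at $x_F$ and infinite elsewhere. The terminal set is $\mathcal S^j=\{V^j<\infty\}$. The choice may depend on the whole field.

At time $t$ of iteration $j$, let $t'=\min\{t+N,T\}$. The controller solves
$$\min\big\{J(z)+V^{j-1}(t',z_{t'}):\ z\text{ a path on }[t,t'],\ z_t=y_t^j\big\}\tag{1}$$
and applies the first input of any minimizer. We call this minimizer the *plan*. It is a geodesic. We consider only schemes for which (1) is always feasible.

### B. Construction of terminal set and cost

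Define
$$\mathcal N_r^j=\Big\{(t,y):\ \min_{i\le j}y_t^i-r\le y\le\max_{i\le j}y_t^i+r\Big\}.$$
The function $V^j$ has *radius* $r$ if $\mathcal S^j\subseteq\mathcal N_r^j$. It is a *certificate* if $x_s\in\mathcal S^j$ and
$$\ell(x)+\min_uV^j(f(x,u))\le V^j(x)\qquad\text{for all }x\in\mathcal S^j\setminus\{x_F\}.\tag{2}$$
A certificate has *tolerance* $\delta$ if $V^j(x_s)\le\min_{i\le j}J^i+\delta$. It is *exact* if, for all $t$, the value $V^j(t,y_t^j)$ is at most the cost of $y^j$ on $[t,T]$.

Three constructions are relevant.

- The sampled safe set of [1] gives exact certificates of radius $0$.
- The error-free conditions of [2], read without discount and with one policy for decrease and invariance, give exact certificates. A terminal set inside an alpha shape with circumradius parameter $\alpha$ has radius $2\alpha$.
- The *tight certificate* of radius $r$ is the least cost of reaching $x_F$ inside $\mathcal N_r^j$. It is exact, and it is the smallest certificate of that radius.

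For a certificate, the *completed plan* at time $t$ consists of the closed-loop path up to $t$, the plan, and a continuation using minimizers in (2). The continuation stays in the terminal set. Let $v_t$ be the cost incurred before time $t$ plus the value of (1).

**Lemma 1.** If $V^{j-1}$ is a certificate, then (1) is always feasible and
$$V^{j-1}(x_s)\ge v_0\ge\dots\ge v_{T-1}=J^j.$$
The completed plan at time $t$ costs at most $v_t$.

*Proof.* Summing (2) bounds the cost of the continuation and, starting at $x_s$, gives $v_0\le V^{j-1}(x_s)$. Shift the plan and, if $t'<T$, append a minimizer in (2). This gives a feasible solution at time $t+1$ and shows $v_{t+1}\le v_t$. ∎

In particular, a scheme with exact certificates has non-increasing cost and tolerance $0$.

**Remark 2.** If (2) is violated by at most $e$ per step, adding $e(T-t)$ to $V^j$ restores it without changing the controller. Tolerance is measured against the best cost so far, whereas [2] compares consecutive iterations. Errors of the latter kind are covered when their sum over all steps and iterations is at most $\delta$.

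## IV. Theoretical Properties

### A. Pinning for general costs

**Theorem 1.** Fix $0<\varepsilon<1/4$. Suppose that the costs lie in $[0,1]$, their densities are at most $\rho$, and $\rho N^4\le T^{1-4\varepsilon}$. With high probability, for every $y^0$ and all terminal functions of radius $0$,
$$|y_t^j-y_t^0|\le4T^{1-\varepsilon/2}\qquad\text{for all }t\text{ and }j.$$

The costs need not be identically distributed. They may consist of any deterministic field plus small noise, with a much cheaper route at distance of order $T$.

*Proof.* Set $\beta=T^{\varepsilon-1}$, $s=\lceil2/\varepsilon\rceil$, $q=2^s$ and $\Delta=\beta(2qN)^2$.

*Step 1: near-ties are rare.* We use an isolation argument in the style of [16], [17]. Suppose that two given states, at most $2qN$ steps apart, are joined by $q$ paths of excess at most $\Delta$.

An affine space of dimension $s-1$ contains at most $2^{s-1}$ zero-one vectors. Hence there are $s$ sites and $s+1$ of these paths whose indicator vectors $\sigma_0,\dots,\sigma_s$ on those sites are affinely independent.

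Fix the sites and the vectors, and condition on all other costs. Let $\xi\in\mathbb R^s$ hold the costs of the chosen sites. The cheapest path with pattern $\sigma_i$ costs $A_i+\sigma_i\cdot\xi$, where $A_i$ is now a constant. Therefore
$$|A_i-A_0+(\sigma_i-\sigma_0)\cdot\xi|\le\Delta,\qquad i=1,\dots,s.$$
The matrix of this system is integral and invertible, so the event has probability at most $(2\Delta\rho)^s$.

There are $O(N^{2s})$ choices of sites and patterns, and $O(T^4)$ pairs of endpoints in $[-2T,2T]^2$. The total probability is
$$O\big(T^4(\rho N^4\beta)^s\big)=O(T^{-2}).$$
We exclude this event.

*Step 2: a barrier.* Shift $y^0$ down by $2\lceil T^{1-\varepsilon/2}\rceil$ to obtain $\bar y$. Among paths with the endpoints of $\bar y$, let $b$ minimize
$$J(b)+\beta\sum_t|b_t-\bar y_t|.$$
Let $d=\max_t|b_t-\bar y_t|$. The sum is at least $d^2/2$, and comparison with $\bar y$ bounds it by $T/\beta$. Thus $d\le\sqrt2\,T^{1-\varepsilon/2}$.

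Replacing a subpath of duration $m$ changes the penalty by at most $\beta m^2$. So every subpath of $b$ of duration at most $2qN$ has excess at most $\Delta$.

Starting from $b$, repeatedly replace a non-geodesic window of duration $N$ by the geodesic. The cost decreases, so the process ends at a path $b'$ whose windows of duration $N$ are all geodesics.

Consider the connected components of the union of the closed time windows used so far. A new window meets at most two components. The first component to contain at least $q$ replacements would therefore contain fewer than $2q$, and its duration would be at most $2qN$. Its endpoints have not moved, and its successive paths have decreasing costs. These would be $q$ distinct paths of excess at most $\Delta$, contrary to Step 1.

Hence all components have duration at most $qN$, and $|b'-b|\le qN$. It follows that
$$y^0-4T^{1-\varepsilon/2}\le b'\le y^0.$$

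*Step 3: no passing.* Suppose that the data and the current state lie on or above $b'$. Then so do both ends of the plan. A dip below $b'$ would give two distinct geodesics between two states at most $N$ steps apart, which is impossible. By induction, $y^j\ge b'$ for all $j$. The upper bound is symmetric. ∎

### B. Geometry of nearly optimal paths

The remaining results use the following distribution.

**Assumption 2.** $\ell(x)=2-\omega_x$, where the $\omega_x$ are independent exponential variables of mean one.

This is exponential last-passage percolation in rotated coordinates. Let
$$h(\theta)=1-\sqrt{1-\theta^2}.$$
Then $h''\ge1$ and $h(\theta)\le\theta^2$.

We use one estimate from the literature. It follows from Johansson's identity [11] and the tail bounds of Ledoux and Rider [12, Theorem 2]. There are $C,c>0$ such that, for states $m\ge1$ steps apart with slope $|\theta|\le19/20$,
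$$\mathbb P\big(|D(x,x')-mh(\theta)|>a\,m^{1/3}\big)\le Ce^{-ca}\qquad(a>0).$$
By a union bound, with probability $1-O(T^{-2})$,
$$|D(x,x')-mh(\theta)|\le\lambda^2m^{1/3},\qquad|\ell(x)|\le\lambda^2\tag{3}$$
for all such pairs and all states in $[-4T,4T]^2$. We work on this event. All paths below lie in $[0,T]\times[-2T,2T]$.

The next lemma is a standard kind of transversal estimate; compare [13].

**Lemma 2.**

1. Let $(m,m\theta)$ be a lattice vector with $1\le m\le T$ and $|\theta|\le9/10$. A path of duration $\tau\le m$ and displacement $\theta\tau+d$ costs at least
$$\tau h(\theta)+h'(\theta)d+\frac{d^2}{4m}-3\lambda^2m^{1/3}.$$
2. A path of duration $m$, slope $|\theta|\le9/10$ and excess at most $\lambda^2m^{1/3}$ stays within $4\lambda m^{2/3}$ of its chord.
3. Let $\mu\ge m_0$ be an integer. A path of duration at least $\mu$, slope $|\theta|\le4/5$ and excess at most $\lambda^2\mu^{1/3}$ satisfies, on every subinterval,
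$$|y_{t+\tau}-y_t-\theta\tau|\le72\lambda\max\{\tau,\mu\}^{2/3}.$$

*Proof.* (1) Let the path run from $x$ to $x'$, and put $x''=x-(m,m\theta)$. The slope from $x''$ to $x'$ is at most $19/20$ in absolute value. By (3),
$$D(x,x')\ge D(x'',x')-D(x'',x)\ge(m+\tau)\,h\Big(\theta+\frac d{m+\tau}\Big)-mh(\theta)-3\lambda^2m^{1/3}.$$
Now use $h''\ge1$.

(2) Split the path at a point with deviation $d$ and apply part 1 to both pieces. The cost is at least $mh(\theta)+d^2/(2m)-6\lambda^2m^{1/3}$. By (3) it is at most $mh(\theta)+2\lambda^2m^{1/3}$.

(3) First let $\tau\ge\mu$. Choose nested intervals $I_0=[t,t+\tau]\subset I_1\subset\cdots$ ending with the whole interval, and double the duration at each step except possibly the last. If the slope on $I_{i+1}$ is at most $9/10$ in absolute value, part 2 shows that the slope on $I_i$ differs from it by at most $13\lambda|I_i|^{-1/3}$. These bounds sum to at most $64\lambda\tau^{-1/3}=o(1)$, so they all apply, by induction from the largest interval.

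For $\tau<\mu$, enclose the subinterval in one of duration $\mu$. Use the bound just proved for its slope, and part 2 inside it. ∎

### C. Failure below the threshold

A *route* is a curve $\psi(t)=T\varphi(t/T)$, where $\varphi\in C^2[0,1]$ is fixed, $\varphi(0)=\varphi(1)=0$ and $|\varphi'|\le1/2$. Constants in this subsection may depend on $\varphi$.

A scheme is *pinned* if $|y_t^j-\psi(t)|\le\lambda^3\sqrt T$ for all $t$ and $j$. Applying (3) on blocks of duration about $T^{3/4}$ then gives, uniformly in $j$,
$$J^j-J^*\ge T\int_0^1h(\varphi'(s))\,ds-o(T).\tag{4}$$
This is of order $T$ unless $\varphi=0$.

**Theorem 2.** Let Assumption 2 hold and fix a route. With high probability, the following hold whenever
$$\max\{N,r^{3/2},\delta^3\}\le T^{3/4}\lambda^{-9}.$$

(a) There is a regular trajectory $y^\circ$ such that every scheme with certificates of radius $r$ and tolerance $\delta$ is pinned if $y^0=y^\circ$.

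(b) From every $y^0$ within $\sqrt T$ of $\psi$, the scheme with tight certificates of radius $r$ is pinned. So is every scheme with arbitrary terminal functions of radius $0$.

The proof uses tent-shaped paths whose corner cannot be cut profitably by a small displacement. Define
$$K=\lceil T^{3/4}\lambda^{-9}\rceil,\quad W=2\lceil\sqrt T\lambda^{-4}/2\rceil,\quad B=\lambda^{3/2}\sqrt T,\quad\eta=\lambda^2T^{-1/4}.$$
These scales satisfy
$$\lambda K^{2/3}+\eta K+r=o(W),\qquad\delta\le K^{1/3}<\sqrt W,\qquad\eta W=O(\sqrt W).\tag{5}$$
Choose checkpoints $0=t_0<\dots<t_n=T$ with gaps between $\lceil T^{3/4}\rceil$ and twice that number.

**Lemma 3.** With probability $1-O(T^{-2})$, for each $0<k<n$ there are a height $a_k$ and a path $p^k$ on $[t_{k-1},t_{k+1}]$ with the following properties. Write $L_k(t)=a_k+\psi'(t_k)(t-t_k)$.

- **(P1)** $a_k-W\ge\psi(t_k)-2B$ and $p^k_{t_k}>a_k$.
- **(P2)** $\psi-\lambda^3\sqrt T\le p^k<\psi-\sqrt T$ throughout, and $p^k<\psi-2B$ at $t_{k\pm1}$.
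- **(P3)** $p_t^k\ge L_k(t)-W/8$ for $|t-t_k|\le K$.
- **(P4)** Let $z$ be an excursion below $p^k$ with both endpoints on $p^k$. If $z$ is defined at $t_k$, assume $z_{t_k}\ge a_k-W$. Then $z$ costs more than the corresponding part of $p^k$. The difference is at least $\sqrt W$ if $z_{t_k}\le a_k$.
- **(P5)** A geodesic of duration at most $K$ with both endpoints on or above $L_k-W/4$ stays on or above $L_k-W$.

*Proof.* We join two independent stationary profiles, as in [15]. Each event discarded below has probability at most $T^{O(1)}e^{-c\lambda^2}$, so it suffices to treat one $k$. Put $\theta=\psi'(t_k)$.

*Step 1: stationary profiles.* Let $\nu_\alpha$ be the law of $I-I'$, where $I,I'$ are independent exponentials of rates $\alpha$ and $1-\alpha$. Its mean takes every real value as $\alpha$ ranges over $(0,1)$.

Suppose that the increments $X_y=Z(y+1)-Z(y-1)$ of a profile $Z$ are independent with law $\nu_\alpha$. With fresh weights, set
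$$Z'(y)=2-\omega_y+\min\{Z(y-1),Z(y+1)\}.$$
Then
$$Z'(y+2)-Z'(y)=(\omega_y+X_y^+)-(\omega_{y+2}+X_{y+2}^-).$$
The variable $\min\{I,I'\}$ is exponential of rate one and independent of $I-I'$. So the pairs $(\omega_y+X_y^+,\omega_y+X_y^-)$ are independent copies of $(I,I')$. Hence $Z'$ again has independent increments of law $\nu_\alpha$. This is the known Burke property [14].

Take two auxiliary profiles of this kind, independent of each other and of the field. The profile $Z_-$ at time $t_{k-1}$ has mean increment $2h'(\theta+\eta)$. The profile $Z_+$ at time $t_{k+1}$ has mean increment $-2h'(\theta-\eta)$. Give a path on $[t_{k-1},t_{k+1}]$ the extended cost
$$Z_-(z_{t_{k-1}})+\sum_{t_{k-1}<t<t_{k+1}}\ell(t,z_t)+Z_+(z_{t_{k+1}}).$$
The least extended cost through $(t_k,y)$ is
$$Q(y)=F(y)+\min\{G(y-1),G(y+1)\},$$
where $F$ is $Z_-$ propagated forward to time $t_k$, and $G$ is $Z_+$ propagated backward to time $t_k+1$.

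The profiles $F$ and $G$ are independent. Therefore $\widetilde Q(y)=F(y)+G(y+1)$ is a random walk. Its increments have mean $O(\eta)$, variance bounded away from zero, and uniformly exponential tails. After discarding an event, $|Q-\widetilde Q|\le\lambda^2$ on $[-2T,2T]$.

*Step 2: a hill.* For a lattice height $a$, consider the event
$$\min_{[a-W,a]}\widetilde Q\ge\widetilde Q(a)-C_0\sqrt W,\qquad\widetilde Q(a+W)\le\widetilde Q(a)-(C_0+2)\sqrt W.$$
The drift over distance $W$ is $O(\sqrt W)$ by (5). For a large constant $C_0$, Kolmogorov's inequality gives the first condition probability at least $1/2$. The second condition is independent of the first, and its probability is bounded below by the Berry–Esseen theorem.

The interval $[\psi(t_k)-2B,\psi(t_k)-B]$ contains at least $\lambda^2$ disjoint intervals $[a-W,a+W]$, and the corresponding events are independent. After discarding an event, one of them occurs. Call its center $a_k$. Then
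$$Q(y)\ge Q(a_k+W)+\sqrt W\qquad\text{for }y\in[a_k-W,a_k].\tag{6}$$

Let $p=p^k$ minimize the extended cost among paths whose height at $t_k$ lies in $[a_k-W,a_k+W]$. Property (P1) follows from (6) and the choice of $a_k$. Splicing an excursion as in (P4) into $p$ gives another admissible path. Minimality, distinctness of costs and (6) therefore give (P4).

*Step 3: the arms.* Both arms of $p$ are geodesics. Let $m=t_{k+1}-t_k$. Let $y'$ be a lattice height at time $t_{k+1}$ nearest to $p_{t_k}+m(\theta-\eta)$, and write $p_{t_{k+1}}=y'+d$. Bernstein's inequality, applied to all pairs of heights in $[-2T,2T]$, lets us assume that
$$Z_+(y'+d)-Z_+(y')\ge-h'(\theta-\eta)d-\lambda\sqrt{|d|}-\lambda^2.$$
Compare the right arm with the geodesic to $y'$, using Lemma 2(1) and (3). The linear terms cancel up to $O(1)$, which leaves
$$\frac{d^2}{4m}\le4\lambda^2m^{1/3}+\lambda\sqrt{|d|}+\lambda^2+O(1).$$
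Thus $|d|=O(\lambda\sqrt T)$. The left arm is treated in the same way, with an additional error of at most $2\lambda^2$ from its endpoint costs. Lemma 2(2) now gives
$$p_t=p_{t_k}+\theta(t-t_k)-\eta|t-t_k|+O(\lambda\sqrt T).$$
On the same interval, $\psi(t)=\psi(t_k)+\theta(t-t_k)+O(\sqrt T)$. This proves (P2). The arms have slopes $\theta+O(\eta)$, so Lemma 2(3) with $\mu=K$, together with (5), gives (P3).

*Step 4: no jumps.* Suppose that a geodesic violates (P5). It passes within distance $1$ of $L_k-W/2$ both before and after the violation. Between these times its slope is $\theta+O(1/W)$, and it departs from its chord by at least $W/2-1$. This contradicts Lemma 2(2) and (5). ∎

*Proof of Theorem 2.* Reflection gives upper tents and heights $\bar a_k$ with the mirrored properties. Define *gate* $k$ as the interval $[a_k-W,\bar a_k+W]$ at time $t_k$. Gates $0$ and $n$ are $x_s$ and $x_F$.

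All gates lie within $2B$ of $\psi$. By (P2), a path through gates $k\pm1$ is therefore above $p^k$ at those times. We give the arguments for the lower tents, as those for the upper tents are symmetric.

(a) Let $y^\circ$ be the cheapest trajectory through all gates. It is a geodesic between checkpoints, so it is regular by Lemma 2(3). Call a trajectory $y$ *trapped* if it passes all gates and $J(y)\le J(y^\circ)+\delta$. A trapped trajectory has two properties.

First, $y_{t_k}>a_k$. Otherwise $y$ makes an excursion below $p^k$ inside $(t_{k-1},t_{k+1})$. Replacing it by $p^k$ keeps the trajectory in all gates and, by (P4), saves at least $\sqrt W>\delta$. This contradicts the choice of $y^\circ$.

Second, $y$ has excess at most $\delta$ between consecutive checkpoints, since inserting a geodesic there respects the gates. Its slopes on the two sides of $t_k$ are $\psi'(t_k)+O(\eta)$. Lemma 2 and (5) give
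$$|y-\psi|\le\lambda^3\sqrt T,\qquad y_t\ge L_k(t)-W/8\quad\text{for }|t-t_k|\le K.\tag{7}$$

We show by induction that every completed plan is trapped. Assume this for the data and the earlier completed plans. By Lemma 1, the new completed plan costs at most $J(y^\circ)+\delta$. Consider a checkpoint $t_k$ with $0<k<n$.

- If $t_k\le t$, the gate is passed because the past is part of a trapped trajectory.
- If $t_k\ge t'$, the height is at least $a_k-r$, by the first property of the data.
- If $t<t_k<t'$, then (7) and $r\le W/8$ put both ends of the plan on or above $L_k-W/4$. Now (P5) applies.

So the new completed plan is trapped. Each $y^j$ with $j\ge1$ is a completed plan, and (7) proves (a).

(b) We show by induction that the data and the current closed-loop path stay between the lower and upper tents. By (P2), this holds for $y^0$ and implies pinning.

For tight certificates, let $z$ be the completed plan. For radius $0$, let $z$ be the past followed by the plan. The three cases above, with (P1) and (P3) in place of the two properties, show that $z$ passes every gate in its time range. For radius $0$, moreover, the endpoint of $z$ is not below any lower tent.

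If $z$ were somewhere below $p^k$, it would therefore contain an excursion as in (P4), starting at or after time $t$. Replacing this excursion by $p^k$ lowers the cost. For radius $0$, the terminal state is unchanged. For tight certificates, the new points lie between $z$ and the data, so the path remains in $\mathcal N_r^{j-1}$ from time $t'$ on. In both cases this contradicts optimality in (1). ∎

### D. Near-optimality above the threshold

**Theorem 3.** Let Assumption 2 hold. With high probability, $J^j-J^*\le T/\lambda^3$ for all sufficiently large $j$ in each of the following cases.

(a) $N\ge T^{3/4}\lambda^3$, with any exact certificates and any $y^0$.

(b) $r\ge T^{1/2}\lambda^3$, with tight certificates, any $N$ and any $y^0$.

(c) $N=1$ and $y^0$ is regular, with the certificates of radius $2$ and tolerance $T^{1/4}\lambda^3$ constructed below.

Part (c) needs a way to straighten a path at little intermediate cost. A *flip* changes one interior height by $\pm2$. A sequence of paths is *$E$-monotone* if consecutive members differ by a flip and no member costs more than $E$ above any earlier member. Such sequences can be concatenated, with the same $E$, if each ends at its cheapest member.

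**Lemma 4.** On the event (3), every $3/4$-regular path of duration $m$ can be turned into the geodesic by an $E$-monotone sequence with $E=O(\lambda^2(m^{1/3}+m_0))$.

*Proof.* We recurse on the duration. Any two paths with the same endpoints are connected by flips, so $E=8\lambda^2m_0$ suffices for $m\le4m_0$.

Otherwise let the path be $\sigma$-regular, index it by $[0,m]$, and put $\tau=\lfloor m/2\rfloor$. Let $E'$ be the bound at the next level of the recursion. First straighten the path on $[0,\tau]$, and then on $[\tau+1,m]$.

For an edge $e$ between times $\tau$ and $\tau+1$, let $\Gamma(e)$ be the cheapest path through $e$, and let $c(e)$ be its cost. The current path and the geodesic are both of this form. Order the edges by the sum of their two heights, and move $e$ one place at a time to the edge $e^*$ of the geodesic.

Neighboring edges $e,e'$ share a state. So $\Gamma(e)$ and $\Gamma(e')$ differ only on $[0,\tau+1]$ or only on $[\tau,m]$. On that interval the cheaper one is the geodesic, because the shared state has just two edges on that side. Apply the recursion to the other one, forward or in reverse. This connects the two paths with costs between $\min\{c(e),c(e')\}$ and $\max\{c(e),c(e')\}+E'$.

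To check regularity, put $\kappa=72\lambda m_0^{-1/3}$. By Lemma 2(3), the geodesic is $(\sigma+\kappa)$-regular. Every edge used lies between the original path and the geodesic, so both halves of $\Gamma(e)$ have absolute slope at most $\sigma+\kappa$. The paths passed to the recursion are therefore $(\sigma+3\kappa)$-regular. The depth is $O(\lambda)$ and $\lambda\kappa=o(1)$, so all these absolute slopes stay below $4/5$.

If $e$ has height $w$ at time $\tau$, then (3) gives
$$c(e)=\tau\,h\Big(\frac{w-y_0}{\tau}\Big)+(m-\tau)\,h\Big(\frac{y_m-w}{m-\tau}\Big)+O(\lambda^2m^{1/3}).$$
The main term is convex and $O(1)$-Lipschitz in $w$. Hence neighboring edges have costs within $O(\lambda^2m^{1/3})$ of each other. Also, for $e'$ between $e$ and $e^*$,
$$c(e')\le\max\{c(e),c(e^*)\}+O(\lambda^2m^{1/3})=c(e)+O(\lambda^2m^{1/3}).$$
Thus $E\le E'+O(\lambda^2m^{1/3})$. The next level has durations at most $m/2+1$, and summing over the levels proves the lemma. ∎

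*Proof of Theorem 3.* Let $M=\lceil T^{3/4}\lambda^2\rceil$, and divide $[0,T]$ into blocks with durations in $[M,2M]$. It suffices to reach, and then keep, a trajectory $y$ with the following property:

$(\ast)$ Every block is a geodesic, and any two block slopes differ by $O(\lambda TM^{-4/3})=O(\lambda^{-5/3})$.

Indeed, the weighted mean of the slopes is zero, so every slope is $O(\lambda^{-5/3})$. Then (3) gives
$$J(y)-J^*=O(T\lambda^{-10/3})+O(\lambda^2TM^{-2/3})\le T/\lambda^3.$$

(a), (b) Costs are non-increasing, and the finitely many trajectories have distinct costs. So $y^j$ is eventually a fixed trajectory $y$, and Lemma 1 then gives $V^j(x_s)=v_t=J(y)$ for all $t$.

In case (a), every window of $y$ of duration at most $N$ is a geodesic. Otherwise exactness would give $v_t<J(y)$ for some $t$. In case (b), $y$ is the cheapest trajectory within distance $r$ of itself.

Put $R=\lambda(2M+1)^{2/3}$, so that $9R\le r$ in case (b). By Lemma 2(2), the following holds in both cases:

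$(\ast\ast)$ A window of $y$ is a geodesic if its duration is at most $2M+1$, its absolute slope is at most $4/5$, and it stays within $5R$ of its chord.

Some window of duration $m_0$ has absolute slope at most $1/10$. This is because a shift by one step changes the slope by at most $2/m_0$, and the total displacement is zero. By $(\ast\ast)$, this window is a geodesic.

Now take any geodesic window with duration in $[m_0,2M]$ and absolute slope at most $3/4$. By Lemma 2(2) and $(\ast\ast)$, it remains a geodesic when one step is added at either end. We can therefore grow the first window to duration $2M$ and then slide it in both directions, as long as its absolute slope stays at most $3/4$.

By Lemma 2(3), the slope changes by $o(1)$ during the growth, and by $O(\lambda M^{-1/3})$ during any $M$ steps of sliding. The total change is $o(1)$, so the sliding reaches both ends of $[0,T]$. Every block lies in one of these windows, and Lemma 2(3) gives $(\ast)$.

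(c) Straighten every block of $y^0$ by Lemma 4. The block slopes lie in $[-2/3,2/3]$. Whenever two adjacent slopes differ by more than $216\lambda M^{-1/3}$, straighten the union of the two blocks. This union is $3/4$-regular by Lemma 2(3).

The slope of the union is a mean of the old slopes with weights in $[1/3,2/3]$. The new slopes are within $72\lambda M^{-1/3}$ of that mean, so they lie strictly between the old ones. Hence all block slopes stay in $[-2/3,2/3]$, and each such operation strictly lowers the cost. The process therefore stops, at a trajectory satisfying $(\ast)$.

The resulting sequence $y^0,y^1,\dots$ of flips is $O(\lambda^{8/3}T^{1/4})$-monotone. Continue it by repeating its last member. Let $V^j$ be the cost-to-go along $y^{j+1}$, and infinite elsewhere. This is a certificate of radius $2$ and tolerance $T^{1/4}\lambda^3$. With $N=1$, the controller follows $y^{j+1}$. ∎

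**Corollary 1.** Let Assumption 2 hold and let $r\ge2$. Consider schemes with horizon at most $N$ and certificates of radius $r$ and tolerance $\delta$. With high probability:

- If $\max\{N,r^{3/2},\delta^3\}\ge T^{3/4}\lambda^9$, some scheme reaches a gap of at most $T/\lambda^3$ from every regular initial trajectory.
- If $\max\{N,r^{3/2},\delta^3\}\le T^{3/4}\lambda^{-9}$, there is a regular initial trajectory from which every scheme has a gap of at least $T/25$ in every iteration.

*Proof.* The first claim follows from Theorem 3, using the sampled safe set in case (a). For the second, apply Theorem 2(a) and (4) with $\varphi(s)=s(1-s)/2$. Since $h(\theta)\ge\theta^2/2$, the integral in (4) is at least $1/24$. ∎

## V. Summary and Future Direction

On the planar lattice with exponential costs, iterative learning MPC can reach a nearly optimal route from every regular initial trajectory precisely when it has a horizon of $T^{3/4}$, a radius of $T^{1/2}$, or a tolerance of $T^{1/4}$. This holds up to logarithmic factors and for $r\ge2$. A certificate that extrapolates by $r$ is thus worth a horizon of $r^{3/2}$, and a deliberately used tolerance $\delta$ is worth a horizon of $\delta^3$. For general bounded costs with bounded densities, schemes of radius zero stay near their initial trajectory unless the horizon is polynomial in $T$.

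The results are asymptotic, and we have not bounded the number of iterations. It remains open whether the same exponents hold for other cost distributions and for hard obstacles. Higher dimensions require new arguments, because our barriers rely on the ordering of planar paths.
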